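\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}

\title{Streaming Weak Submodularity:\\ The Optimal Ratio with $k$ Stored Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting $k$ out of $N$ features on the fly leads to the problem of maximizing a $\gamma$-weakly submodular function over a randomly ordered stream. \citet{EDFK} obtained an approximation ratio of order $\gamma^3$ for this problem, storing $O(\eps^{-1}k\log k)$ elements. We show that the optimal ratio is $1-(1-\gamma/k)^k\ge 1-e^{-\gamma}$ for every $k\ge2$, and that a $1-\eps$ fraction of it can be obtained while storing $\max\{k,C_\eps\}$ elements, where $C_\eps$ depends only on $\eps$. When $k$ and $N/k$ are large, the algorithm is a deterministic threshold rule that knows only $k$ and $N$, stores no elements besides its solution, and evaluates the function about once per element. Without knowledge of $N$, a deterministic algorithm gets the same ratio with $O_\eps(k)$ elements. We also prove that, for every $\gamma<1$ and large $k$, an algorithm with $o(N)$ memory cannot beat $1-e^{-\gamma}$ by a constant even if it may ignore the cardinality constraint and return its entire memory.
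\end{abstract}

\section{Introduction}
Let $f$ be a monotone nonnegative set function on a ground set $\cN$ of $N$ elements, and suppose that we want $k$ elements of large joint value. In applications such as sparse regression, $f$ is not submodular, but it is $\gamma$-\emph{weakly submodular}: the individual gains of some elements add up to at least a $\gamma$ fraction of their joint gain. The greedy algorithm then has approximation ratio
\[
\rho_k\triangleq 1-(1-\gamma/k)^k\ \ge\ 1-e^{-\gamma}
\]
\citep{DK}, at the cost of $k$ passes over the data and about $Nk$ evaluations of $f$.

\citet{EDFK} asked what can be done in one pass. They ruled out a constant ratio for worst case order. For random order, they proved that their algorithm \textsc{Streak} has ratio
\[
(1-\eps)\,\frac{\gamma}{2}\left(3-e^{-\gamma/2}-2\sqrt{2-e^{-\gamma/2}}\right)\ \le\ \frac{\gamma^3}{32}\enspace.
\]
It stores $O(\eps^{-1}k\log k)$ elements and makes $O(\eps^{-1}\log k)$ queries per element. We improve all three quantities, and we show that the resulting ratio and memory are the best possible. The contributions are the following.
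\begin{itemize}
\item Two impossibility results for random order. With $o(N)$ memory, no algorithm beats $\rho_k$ for any fixed $k\ge2$. If $\gamma<1$, then for large $k$ none beats $1-e^{-\gamma}$ by a constant even when the size of its output is unrestricted.
\item \textsc{Pace}: a deterministic algorithm that is given $N$, stores at most $k$ elements, makes $N+O(\log k)$ queries in expectation, and has approximation ratio
\[
\left(1-\frac{11}{\sqrt k}-\frac{3k}{N}\ln\frac{eN}{k}\right)(1-e^{-\gamma})\enspace.
\]
\item The ratio $(1-\eps)\rho_k$ for all $k$, $N$ and $\gamma$ (Theorem~\ref{thm:main}). The memory is $\max\{k,C_\eps\}$ elements when $N$ is known. It is $O_\eps(k)$ in the exact setting of \textsc{Streak}, where the algorithm is deterministic and $N$ is unknown.
\end{itemize}
None of the algorithms needs $\gamma$ or an estimate of the optimum. Their errors are multiplicative and independent of $\gamma$, so the guarantees remain meaningful when $\gamma$ is very small. The second impossibility result has no counterpart for submodular functions, for which one pass and $O(k/\eps)$ output elements suffice to reach a $1-\eps$ fraction of a known optimal value \citep{NF16}.

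\section{Related Work}
\citet{DK} analyzed the greedy algorithm for weakly submodular functions, and \citet{HFWK} proved that polynomially many value queries cannot improve on $1-e^{-\gamma}$ by a constant. The guarantee of \citet{EDFK} is the best published one that we know of for general weakly submodular functions in one pass.

More is known about submodular functions. In worst case order the optimal ratio is $1/2$ \citep{BMKK,FNSZ}. In random order, \citet{NF18} exceeded $1/2$, and \citet{ASS} reached $1-1/e-\eps-O(1/k)$ with $k2^{\mathrm{poly}(1/\eps)}$ elements. \citet{Sha} reduced the memory to $\tilde O(k/\eps^2)$, with $\tilde O(N/\eps)$ queries. \citet{LRVZ} obtained $1-1/e-\eps-o_k(1)$ with $O(k/\eps)$ elements and $O(\eps^{-1}N\sqrt{k\log k})$ time. The last three algorithms are randomized and use $N$. \citet{BFLS} treat more general constraints, and \citet{PR} prove that $\tilde\Omega(N)$ queries are needed even offline. In the secretary model, where decisions are irrevocable, \citet{ABHM} recently gave a randomized algorithm for a cardinality constraint that makes at most $4N+1$ queries. That work is the closest to \textsc{Pace} in its use of the oracle. It concerns submodular objectives, and we do not claim to improve its ratio for them.

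Several of our ingredients have precedents. Thresholds proportional to the current value appear in \citet{BFS} and \citet{Kuh}. Adjusting a price to the rate at which a budget is spent is standard in online allocation \citep{AD}, and a loss of order $1/\sqrt k$ is familiar from the multiple-choice secretary problem \citep{Kle}. \citet{ASS} and \citet{LRVZ} showed, for randomly sized windows, that an element that has not been selected remains likely to arrive next. Lemma~\ref{lem:stable} is a version of their principle for deterministic algorithms. Choosing one element per block follows \citet{BHZ} and \citet{MBKVK}, and a tree of partial solutions was used by \citet{GKRS}. Proposition~\ref{prop:hard} adapts the construction of \citet{MV} and \citet{LRVZ}. Theorem~\ref{thm:hard} combines the hidden elements of \citet{EDFK} with a layering of the kind used in adaptivity lower bounds \citep{BS}.

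\section{Preliminaries}
We write $S+u=S\cup\{u\}$, $f(B\mid A)=f(A\cup B)-f(A)$ and $a^+=\max\{a,0\}$.

\begin{definition}[Weak Submodularity \citep{DK,EDFK}]
Let $\gamma\in(0,1]$. A monotone nonnegative function $f$ is $\gamma$-weakly submodular for an integer $r$ if
\[
\sum_{u\in S\setminus L}f(u\mid L)\ge\gamma\, f(S\mid L)\qquad\text{whenever }|L|,|S\setminus L|\le r\enspace.
\]
\end{definition}
Our algorithms need this only for $r=k$, while our hard instances satisfy it for every $r$. Let $OPT$ maximize $f$ among the sets of size $k\le N$, and let $V=f(OPT)$.

\begin{definition}[Approximation Ratio]
An algorithm has approximation ratio $c$ if, on every instance, the expected value of its output is at least $cV$.
\end{definition}

The stream $u_1,\dots,u_N$ is a uniformly random ordering of $\cN$ and is read once. An algorithm with memory $M$ stores at most $M$ elements besides the one it is reading. It may query $f$ only on sets of these elements, and it returns a set of stored elements. Our impossibility results place no other limit on computation. Our algorithms query only sets of size at most $k$.

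Subtracting $f(\varnothing)$ preserves weak submodularity, and a ratio for the shifted function implies the same ratio for $f$. We therefore assume $f(\varnothing)=0$. The algorithms use weak submodularity through the following consequence of it and of monotonicity:
\begin{equation}\label{eq:basic}
\sum_{o\in OPT}\bigl(f(o\mid S)-p\bigr)^+\ \ge\ \gamma\,(V-f(S))-kp\qquad\text{for }|S|\le k,\ p\ge0\enspace.
\end{equation}
Finally, let $\delta=\frac kN\ln\frac{eN}k$. \textbf{Complete proofs appear in the Appendix.}

\section{Impossibility Results}
The first result identifies the target ratio. It also shows that this ratio requires storing $k$ elements.

\begin{proposition}\label{prop:hard}
For every $k\ge2$ and $\gamma\in(0,1]$, the approximation ratio of a randomized algorithm with memory $M$ is at most $1-(1-\gamma/k)^{\min\{k,M\}}+k^2M/N$.
\end{proposition}

In the instance behind this bound, a larger output would have a larger value. Our second construction removes this option. Fix integers $z>r\ge3$, let $W=z^3$, and let $G_1,\dots,G_{r+1}$ be disjoint subsets of $\cN$. For independent $\xi_1,\dots,\xi_{r+1}$, each uniform in $\{1,\dots,W\}$, define
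\[
h(S)=\bE\Bigl[\max_j\bigl(|G_j\setminus S|+\xi_j\bigr)\Bigr]\enspace,\qquad
\kappa=\frac z{z-r}+\frac z{z^2-1}\enspace.
\]

\begin{lemma}\label{lem:hard}
If $\beta\triangleq\kappa\gamma\le1$, then $f(S)=h(\varnothing)^\beta-h(S)^\beta$ is nonnegative, monotone and $\gamma$-weakly submodular for every integer.
\end{lemma}

When the sizes of the groups decrease geometrically, $G_{j+1}$ has no effect on $f$ until enough of $G_j$ has been collected. An algorithm must therefore discover the groups one after another, and each discovery uses up a fixed part of the stream.

\begin{theorem}\label{thm:hard}
For every $\gamma\in(0,1)$ and $\eps>0$ there is a $k_0$ with the following property. For $k\ge k_0$, no randomized algorithm with memory $o(N)$ has approximation ratio $1-e^{-\gamma}+\eps$, even if it may return all the elements that it stores.
\end{theorem}

\section{Streaming Algorithms}
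Section~\ref{sec:pace} presents \textsc{Pace}, which uses the length of the stream and is nearly optimal for large $k$. Section~\ref{sec:tree} handles small $k$. Section~\ref{sec:main} combines the two and removes the need to know $N$.

\subsection{Algorithm with access to $N$}\label{sec:pace}
Algorithm~\ref{alg:pace} splits the first $kw$ positions of the stream into $k$ blocks of length $w$. The intended choice is $w=\lfloor N/k\rfloor$. Each block opens one more slot in the solution, and the threshold falls as the number $b$ of unused slots grows. The last unused slot is reserved for an element that is worth more than the whole current solution.

\begin{algorithm}[ht]
\caption{\textsc{Pace}$(f,k,w)$}\label{alg:pace}
\begin{algorithmic}
\STATE Let $S\gets\{u\}$, where $u$ is the earliest maximizer of $f(u)$ in block $1$.
\FOR{$i=2,\dots,k$, and each element $u$ of block $i$ in order}
\STATE Let $b\gets i-|S|$.
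\IF{($b\ge2$ and $f(u\mid S)\ge 4f(S)/b^2$) or ($b=1$ and $f(u)>f(S)$)}
\STATE Update $S\gets S+u$.
\ENDIF
\ENDFOR
\STATE {\bfseries return:} $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pace}
Let $N/2\le kw\le N$. \textsc{Pace} stores at most $k$ elements, makes at most $N+1+\ln(4k+1)$ queries in expectation, and has approximation ratio at least
\[
\left(\frac{kw}N-\frac{11}{\sqrt k}-2\delta\right)(1-e^{-\gamma})\enspace.
\]
\end{theorem}
\begin{proof}[Proof (Sketch)]
The main difficulty is that an element of $OPT$ may be useless when it is rejected and become valuable later. Let $X_n$ be the subsequence of $u_1,\dots,u_n$ stored after step $n$. Call a deterministic algorithm \emph{stable} if the following holds for every $n$. Whenever two streams agree on the first $n$ positions except for position $j$, and $u_j\notin X_n$ in both, they yield the same $X_n$. A stable algorithm does almost as well as if each arrival were a fresh sample from $\cN$.

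\begin{lemma}\label{lem:stable}
Consider a stable algorithm with memory $k$, fix $n\le N$, and let $X=X_{n-1}$. Let $y(x,X)\ge0$ vanish for $x\in X$. Suppose that $\sum_{x\in\cN}y(x,X)\ge z(X)$, and that $z(X)\le Z$ for a constant $Z\ge0$. Then
\[
\bE[y(u_n,X)]\ge\frac{\bE[z(X)]-Z\delta_n}{N}\enspace,\qquad\text{where }\delta_n=\min\Bigl\{1,\frac k{N-n+1}\Bigr\}\enspace.
\]
\end{lemma}

For the analysis we cap the threshold at $\tau=\gamma V/k$. Define the \emph{price}
\[
p(0,v)=\tau,\qquad p(1,v)=\min\{\tau,v\},\qquad p(b,v)=\min\{\tau,4v/b^2\}\quad(b\ge2)\enspace.
\]
Let $v_n$ be the value of $S$ after step $n$. For $w<n\le kw$, let $b_n$ be the value of $b$ in step $n$, and let $p_n=p(b_n,v_{n-1})$. The \emph{payment} $q_n$ equals $p_n$ if $b_n\ge2$ and $u_n$ is added, and it is $0$ otherwise. Lemma~\ref{lem:stable} and \eqref{eq:basic} show that the value grows at the greedy rate, up to a difference between prices and payments.

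\begin{lemma}\label{lem:step}
For $w<n\le kw$,
\[
\bE[v_n-v_{n-1}]\ge\frac\gamma N\bigl(V-\bE[v_{n-1}]\bigr)-\bE\Bigl[\frac{p_n}w-q_n\Bigr]-\frac{\gamma V\delta_n}N\enspace.
\]
\end{lemma}

These differences nearly cancel for every order of the stream. Let $R$ be the number of elements added in steps with $b_n=1$.

\begin{lemma}\label{lem:pay}
For all $0\le\omega_{w+1}\le\dots\le\omega_{kw}\le1$,
\[
\sum_{n=w+1}^{kw}\omega_n\Bigl(\frac{p_n}w-q_n\Bigr)\le(1+R)\tau+7.5\sqrt{\tau v_{kw}}\enspace.
\]
\end{lemma}

\begin{lemma}\label{lem:R}
$\bE[R]\le\ln(4k+1)$.
\end{lemma}

Solving the recurrence of Lemma~\ref{lem:step} with these two bounds gives the theorem.
\end{proof}

The same tool analyzes a simpler rule, which has a constant ratio with memory $k$ however small $k$ is.

\begin{proposition}\label{prop:block}
Let $kw\le N$. Starting from $S=\varnothing$, add at the end of each block its earliest maximizer of $f(u\mid S)$. This algorithm stores at most $k$ elements, makes one query per element, and has approximation ratio at least $(kw/N-1/e-2\delta)(1-e^{-\gamma})$.
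\end{proposition}

\subsection{Algorithm for small $k$}\label{sec:tree}
To reach $\rho_k$ for small $k$, Algorithm~\ref{alg:tree} keeps a tree of partial solutions in which every node has at most $B$ children. Ties are broken by a fixed order of $\cN$, for example by the names of the elements.

\begin{algorithm}[ht]
\caption{\textsc{Tree}$(f,k,B)$}\label{alg:tree}
\begin{algorithmic}
\STATE Create a tree whose only node is $\varnothing$.
\FOR{each arriving element $u$}
\STATE Give every existing node $S$ with $|S|<k$ the child $S+u$.
\STATE At every node with more than $B$ children, delete the child of least value and its subtree.
\ENDFOR
\STATE {\bfseries return:} the node of largest value
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tree}
For every $\eps\in(0,1)$ there is a $B=O(k^3\eps^{-1}\log(2k/\eps))$ for which \textsc{Tree} has approximation ratio at least $(1-\eps)\rho_k$. It stores $(2k/\eps)^{O(k)}$ elements.
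\end{theorem}

The theorem would be easy if the $k$ arrivals from $OPT$ were independent samples. The next lemma shows that one copy of each element is at least as good. A \emph{point} is a pair consisting of a label in $\{1,\dots,k\}$ and a time in $[0,1]$.

\begin{lemma}\label{lem:compare}
Let $\Phi\ge0$ be a bounded measurable function of finite sets of points, such that $\Phi(P)$ is the maximum of $\Phi(P')$ over the subsets $P'\subseteq P$ with distinct labels. Let $P^{\mathrm{one}}$ contain one point of each label, and let $P^{\mathrm{iid}}$ contain $k$ points with uniform labels. All times are uniform, and all choices are independent. Then $\bE[\Phi(P^{\mathrm{one}})]\ge\bE[\Phi(P^{\mathrm{iid}})]$.
\end{lemma}

\subsection{Algorithm for all $k$, with or without access to $N$}\label{sec:main}
We use \textsc{Tree} when $k<(24/\eps)^2$, and \textsc{Pace} otherwise. If $N$ is unknown, we run \textsc{Pace} with geometrically growing block lengths. Each copy skips a short prefix of the stream, so only a few copies are active at once.

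\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is a $C_\eps=\exp(O(\eps^{-2}\log(2/\eps)))$ such that, for all $k$, $N$ and $\gamma$, the approximation ratio
\[
(1-\eps)\bigl(1-(1-\gamma/k)^k\bigr)\ \ge\ (1-\eps)(1-e^{-\gamma})
\]
is achieved by each of the following one pass algorithms, neither of which is given $\gamma$.
\begin{enumerate}
\item[(a)] An algorithm that is given $N$ and stores at most $\max\{k,C_\eps\}$ elements. It is deterministic unless $N=O(k\eps^{-1}\log(2/\eps))$. For $k\ge(24/\eps)^2$, it stores at most $k$ elements and makes $N+O(\log k)$ queries in expectation.
\item[(b)] A deterministic algorithm that is not given $N$ and stores $O(k\eps^{-1}\log(2/\eps))+C_\eps$ elements. The term $C_\eps$ is absent for $k\ge(24/\eps)^2$.
\end{enumerate}
\end{theorem}

\section{Conclusions}
One pass over a random stream is enough to match the greedy guarantee for weakly submodular functions up to an arbitrarily small loss, and sublinear memory permits nothing better. For large $k$, a single solution and about one query per element suffice. When $\gamma<1$, neither more (sublinear) memory nor a larger output improves the limiting ratio.

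The constant $C_\eps$ is exponential, so \textsc{Tree} is of theoretical interest only. It remains open whether $(1-\eps)\rho_k$ can be obtained for all $k$ with $k+\mathrm{poly}(1/\eps)$ elements, and whether the factor $\eps^{-1}\log(2/\eps)$ is needed when $N$ is unknown. We have not evaluated the algorithms experimentally.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:hard}}
Let $q=1-\gamma/k$, $g(0)=1$, and $g(a)=q(k-a)/(k-1)$ for $1\le a\le k$. For a set $O$ of size $k$ define
\[
f(S)=1-q^{|S\setminus O|}\,g(|S\cap O|)\enspace.
\]
This function is nonnegative and monotone, and $f(O)=1$. For $1\le i\le k-a$ we have
\[
i\,(g(a)-g(a+1))\ge\gamma\,(g(a)-g(a+i))\enspace.
\]
For $a\ge1$ this holds by linearity. For $a=0$, the left side is $i\gamma/k$ and $g(i)\ge1-i/k$.

Suppose that $L$ has $a$ elements in $O$ and $b$ outside it, and that $S\setminus L$ has $i$ elements in $O$ and $j$ outside it. Then
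\[
f(S\mid L)=q^b\bigl[g(a)-q^jg(a+i)\bigr]\le q^b\bigl[g(a)-g(a+i)+j(1-q)g(a)\bigr]\enspace.
\]
The individual gains sum to $q^b[i(g(a)-g(a+1))+j(1-q)g(a)]$, where the first term is absent if $i=0$. Hence $f$ is $\gamma$-weakly submodular.

Choose $O$ uniformly at random, and run the algorithm with the oracle $1-q^{|S|}$. This run is independent of $O$, and at most $NM$ pairs of elements are ever available to it together. The probability that one of these pairs lies in $O$ is at most $NM(k/N)^2$. If none does, then every queried set and the output contain at most one element of $O$, and on such sets $f(S)=1-q^{|S|}$. The run with the oracle $f$ is then identical, and its value is at most $1-q^{\min\{k,M\}}$. Averaging over $O$ proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}
The function $h$ is positive and nonincreasing, so $f$ is nonnegative and monotone. We first show that
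\begin{equation}\label{eq:h}
h(L)-h(L\cup S)\le\kappa\sum_{u\in S\setminus L}\bigl(h(L)-h(L+u)\bigr)\enspace.
\end{equation}
Let $m_j=|G_j\setminus L|$, $d_j=|(G_j\cap S)\setminus L|$, $Y_j=m_j+\xi_j$ and $Y=\max_jY_j$. The left side of \eqref{eq:h} is $\bE[D]$, where $D=Y-\max_j(Y_j-d_j)$. Since the $Y_j$ are integers, the sum on the right is $\sum_jd_j\mu_j$, where $\mu_j$ is the probability that $j$ is the unique maximizer of $Y_j$. We may assume that $J=\{j:d_j>0\}$ is nonempty. Let $a\in J$ have the largest $m_a$. We split $\bE[D]$ into two parts.

First consider the event $Y>m_a+z$. For $j\in J$, let $A_j$ be the event that $Y_j=Y>m_a+z$ and that all maximizers lie in $J$. Every maximizer $j$ satisfies $D\le d_j$, so this part of $\bE[D]$ is at most $\sum_{j\in J}d_j\Pr[A_j]$. Condition on $A_j$ and on $Y_j=y$. For any other $i\in J$, the variable $Y_i$ is then uniform on those of its values that are at most $y$. Since $y-m_i>z$, it equals $y$ with probability at most $1/z$. A union bound gives $\mu_j\ge(1-r/z)\Pr[A_j]$. Thus this part is at most $\frac z{z-r}\sum_jd_j\mu_j$.

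Now consider the event $Y\le m_a+z$. Here $D\le Y-Y_a+d_a\le z-1+d_a\le zd_a$. Let $\pi$ be the probability that $Y_i\le m_a+z$ for all $i\ne a$. The event has probability $\pi z/W$, while $\mu_a\ge\pi(W-z)/W$. Thus this part is at most $\frac{z^2}{W-z}d_a\mu_a=\frac z{z^2-1}d_a\mu_a$, and \eqref{eq:h} follows.

For $0<x'\le x$ and $0<\beta\le1$ we have
\[
\beta x^{\beta-1}(x-x')\le x^\beta-(x')^\beta\le x^{\beta-1}(x-x')\enspace.
\]
The first inequality is concavity, and the second holds since $(x')^{\beta-1}\ge x^{\beta-1}$. Taking $x=h(L)$ and using \eqref{eq:h},
\[
\sum_{u\in S\setminus L}f(u\mid L)\ge\frac\beta\kappa\,h(L)^{\beta-1}\bigl(h(L)-h(L\cup S)\bigr)\ge\gamma f(S\mid L)\enspace.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:hard}}
Let $\theta=1-1/(r-1)$. Note that $\theta^r\to1/e$ as $r\to\infty$, and that $\kappa\to1$ as $z\to\infty$ with $r$ fixed. Since $\gamma<1$, we can fix $r$ and then $z$ so that $\beta=\kappa\gamma\le1$ and $1-\theta^{r\beta}<1-e^{-\gamma}+\eps/2$.

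For a large integer $s$, let $s_j=\lceil s\theta^{j-1}\rceil$ and $k_0=\sum_{j=1}^{r+1}s_j$. Let $G_1,\dots,G_{r+1}$ be uniformly random disjoint sets of sizes $s_1,\dots,s_{r+1}$, and let $f$ be the function of Lemma~\ref{lem:hard}. The union of the groups maximizes $f$ over all sets. For $k\ge k_0$ it is feasible, and so $V\ge s^\beta-W^\beta$.

Define $f_j$ like $f$, with the same constant $h(\varnothing)^\beta$, but with the maximum in $h(S)$ restricted to the first $j$ groups. Then
\begin{equation}\label{eq:hide}
f(S)=f_j(S)\qquad\text{whenever }|G_i\setminus S|\ge s_{i+1}+W\text{ for some }i\le j\enspace,
\end{equation}
because no group after $G_i$ can attain the maximum.

Let $N$ be a multiple of $r$, and split the stream into $r$ phases of equal length. Consider an algorithm with memory $M=o(N)$. For $1\le j\le r$, let \emph{run $j$} be its execution on the first $j$ phases with the oracle $f_j$, using the same order and random bits as the real execution. Let $\mathcal E$ be the event that, for every $j\le r$,
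\begin{enumerate}
\item[(i)] at most $s_j-s_{j+1}-W$ elements of $G_j$ arrive in phase $j$, and
\item[(ii)] run $j$ ends with no element of $G_{j+1}\cup\dots\cup G_{r+1}$ in memory.
\end{enumerate}
The count in (i) is hypergeometric, with mean $s_j/r$ and variance at most $s$. The bound in (i) is $s_j/(r-1)-O(1)$, where constants depend on $r$ and $z$. By Chebyshev's inequality, (i) fails with probability $O(1/s)$. Run $j$ is determined by the order, the random bits and $G_1,\dots,G_j$. Given these, the later groups form a uniformly random subset of the other elements, so (ii) fails with probability at most $k_0M/(N-k_0)$. Hence $\Pr[\mathcal E]\ge1-O(1/s)-o(1)$ as $N\to\infty$.

We claim that, on $\mathcal E$, the following holds for each $j\le r$. Every set available to the real execution in phase $j$ misses at least $s_{j+1}+W$ elements of $G_j$, and the real execution agrees with run $j$ through phase $j$. Assume this for all smaller indices. At the start of phase $j$ the real memory has no element of $G_j$. This is trivial for $j=1$, and otherwise it follows from (ii) for $j-1$. Now (i) gives the first assertion. By \eqref{eq:hide}, the oracles $f$ and $f_j$ then agree on every query of the real execution in phases $1,\dots,j$, which gives the second.

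On $\mathcal E$, the final memory $S$ is therefore disjoint from $G_{r+1}$, so $h(S)\ge s\theta^r$. Also $h(\varnothing)\le s+W$. The approximation ratio is thus at most
\[
\frac{(s+W)^\beta-(s\theta^r)^\beta}{s^\beta-W^\beta}+O(1/s)+o(1)\enspace.
\]
The fraction tends to $1-\theta^{r\beta}$ as $s\to\infty$. For a large enough $s$, which does not depend on the algorithm, and all large $N$, the bound is below $1-e^{-\gamma}+\eps$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}
By scaling $y(\cdot,X)$ down for each $X$, we may assume that $\sum_xy(x,X)=z(X)^+\le Z$. Let $m=N-n+1$. For $j\ge n$, symmetry gives $\bE[y(u_j,X)]=\bE[y(u_n,X)]$.

Fix $j<n$, and condition on the elements in the positions before $n$ other than $j$. The remaining elements form a set $U$ of size $m+1$, and $(u_j,u_n)$ is a uniform pair of distinct elements of $U$. Let $U'$ consist of those $x\in U$ for which $u_j=x$ results in $x\notin X$. By stability, all these choices result in the same $X$, which we call $X'$. Let $\sigma=\sum_{x\in U'}y(x,X')\le Z$, with $\sigma=0$ if $U'$ is empty. Since $y$ vanishes on stored elements, under the conditioning we have
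\[
\bE[y(u_j,X)]=\frac\sigma{m+1}\enspace,\qquad
\bE[y(u_n,X)]\ge\frac{(|U'|-1)\,\sigma}{(m+1)m}\enspace,
\]
where the inequality counts only the pairs inside $U'$. The first expectation exceeds the second by at most
\[
\frac\sigma m\cdot\frac{m+1-|U'|}{m+1}\le\frac Zm\Pr[u_j\in X]\enspace.
\]
Removing the conditioning and summing over all $j$, we get
\[
\bE[z(X)]\le\sum_{j=1}^N\bE[y(u_j,X)]\le N\,\bE[y(u_n,X)]+\frac{Zk}m\enspace.
\]
This proves the lemma if $k\le m$. Otherwise $\delta_n=1$, and the claimed lower bound is not positive. \qed

\medskip
We record two facts for later use. First,
\begin{equation}\label{eq:delta}
\frac1N\sum_{n=1}^N\delta_n=\frac kN+\frac1N\sum_{m=k+1}^N\frac km\le\delta\enspace.
\end{equation}
Second, \textsc{Pace} and the algorithm of Proposition~\ref{prop:block} are stable, where a block's maximizer is found by storing the earliest maximizer seen so far. Indeed, suppose that position $j$ lies in a block in which a maximizer is sought. Since $u_j\notin X_n$ in both streams, the element stored from this block is in both the earliest maximizer among the other positions read. If instead $j$ lies in a later block of \textsc{Pace}, then $u_j$ is rejected in both streams. In either case the subsequent decisions coincide.

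\subsection{Proof of Lemma~\ref{lem:step}}
Let $S$ be the solution before step $n$. For fixed $n$, it determines $b_n$ and $p_n$. Let $z(S)=\gamma(V-f(S))-kp_n\le\gamma V$, and
\[
y(x,S)=\begin{cases}
0&\text{if }p_n=\tau\enspace,\\
(f(x\mid S)-p_n)^+&\text{if }p_n<\tau\text{ and }b_n\ge2\enspace,\\
(f(x)-p_n)^+&\text{if }p_n<\tau\text{ and }b_n=1\enspace.
\end{cases}
\]
We check that $y$ vanishes on $S$, that $\sum_xy(x,S)\ge z(S)$, and that $v_n-v_{n-1}-q_n\ge y(u_n,S)$.

In the first case $z(S)\le0$, and an element that pays $p_n$ gains at least $4f(S)/b_n^2\ge p_n$. In the second case $p_n$ is the threshold of the algorithm, so $v_n-v_{n-1}-q_n=y(u_n,S)$, and the bound on the sum is \eqref{eq:basic}. In the third case $p_n=f(S)$ and $q_n=0$. By monotonicity, $y$ vanishes on $S$, and an element with $f(x)>f(S)$ gains at least $f(x)-f(S)$ when it is added. The bound on the sum follows from \eqref{eq:basic} applied to the empty set.

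Lemma~\ref{lem:stable} with $Z=\gamma V$ now gives
\[
\bE[v_n-v_{n-1}-q_n]\ge\frac\gamma N\bigl(V-\bE[v_{n-1}]\bigr)-\frac kN\bE[p_n]-\frac{\gamma V\delta_n}N\enspace,
\]
and the lemma follows since $k/N\le1/w$. \qed

\subsection{Proof of Lemma~\ref{lem:pay}}
Write $v=v_{kw}$. The number of unused slots rises by one between blocks and drops by one with each addition. For $2\le i\le k$, let $\ell_i\ge0$ be its value at the end of block $i$. The price is nonincreasing in its first argument and nondecreasing in its second, so
\[
\sum_{n\text{ in block }i}\omega_n\frac{p_n}w\le c_i\triangleq\omega_{iw}\,p(\ell_i,v_{iw})\enspace.
\]
Match block $i$ to the first step $n>iw$ in which an element is added and $b_n=\ell_i+1$, if such a step exists. Suppose that $i<i'$ and $\ell_i=\ell_{i'}$. The number of unused slots must return from $\ell_i+1$ to $\ell_i$ by the end of block $i'$, so block $i$ is matched to a step $n\le i'w$. It follows that no step is matched twice, and that the unmatched blocks have distinct values $\ell_i$.

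The unmatched blocks therefore contribute at most
\[
\sum_{b\ge0}p(b,v)\le\tau+\int_0^\infty\min\{\tau,4v/x^2\}\,dx=\tau+4\sqrt{\tau v}\enspace.
\]
The blocks matched to steps with $b_n=1$ contribute at most $R\tau$.

Now let block $i$ be matched to a step $n$ with $b=b_n\ge2$. Since $\omega_{iw}\le\omega_n\le1$ and $v_{iw}\le v_{n-1}$,
\[
c_i-\omega_nq_n\le p(b-1,v_{n-1})-p(b,v_{n-1})\enspace.
\]
For $b=2$ the right side is zero. Let $b\ge3$. The map $x\mapsto\min\{\tau,x^2\}$ is $2\sqrt\tau$-Lipschitz, so the right side is at most $4\sqrt{\tau v_{n-1}}/(b(b-1))$. Since $u_n$ was added, $v_n\ge(1+4/b^2)v_{n-1}$, and hence
\[
\sqrt{v_n}-\sqrt{v_{n-1}}\ge\frac{4\sqrt{v_{n-1}}}{b\,(b+\sqrt{b^2+4})}\ge\frac{4\sqrt{v_{n-1}}}{b\,(2b+1)}\enspace.
\]
As $(2b+1)/(b-1)\le3.5$, we obtain $c_i-\omega_nq_n\le3.5\sqrt\tau\,(\sqrt{v_n}-\sqrt{v_{n-1}})$. These bounds belong to distinct steps, so they sum to at most $3.5\sqrt{\tau v}$. All remaining payments are nonnegative, and adding the three contributions proves the lemma. \qed

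\subsection{Proof of Lemma~\ref{lem:R}}
For $w\le n\le kw$, let $D_n$ be the number of elements $x$ that arrive after step $n$ and satisfy $f(x)>v_n$. This sequence is nonincreasing. Each element after the first block beats all $w$ elements of that block with probability at most $1/(w+1)$. Hence $\bE[D_w]\le N/w\le2k$.

Let $H(d)=\sum_{i=1}^d1/i\le\ln(2d+1)$. Condition on $u_1,\dots,u_{n-1}$ with $b_n=1$, and on the event that $u_n$ is added. Then $u_n$ is uniform among $d=D_{n-1}$ elements. Order them by decreasing singleton value. If $u_n$ is the $i$-th, then $D_n\le i-1$, because $v_n\ge f(u_n)$. The conditional expectation of $H(D_n)$ is therefore at most $\frac1d\sum_{i=1}^{d}H(i-1)=H(d)-1$. Since $H(D_n)$ never increases, summing over $n$ and applying Jensen's inequality gives
\[
\bE[R]\le\bE[H(D_w)]\le\ln(4k+1)\enspace.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:pace}}
During block $i$ we have $|S|\le i\le k$. The algorithm remembers $f(S)$, and for each element it queries at most one of $f(S+u)$ and $f(u)$. It needs one more query after each addition with $b=1$, and one for $f(\varnothing)$. Lemma~\ref{lem:R} gives the bound on the number of queries.

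For the ratio we may assume that $k\ge121$, since the claim is otherwise trivial. Lemma~\ref{lem:step} says that
\[
V-\bE[v_n]\le\Bigl(1-\frac\gamma N\Bigr)\bigl(V-\bE[v_{n-1}]\bigr)+\bE\Bigl[\frac{p_n}w-q_n\Bigr]+\frac{\gamma V\delta_n}N\enspace.
\]
Iterate this inequality, and apply Lemma~\ref{lem:pay} with $\omega_n=(1-\gamma/N)^{kw-n}$. Together with Lemma~\ref{lem:R}, \eqref{eq:delta} and Jensen's inequality, this yields
\[
\bE[v_{kw}]\ge\bigl(1-e^{-\gamma(k-1)w/N}\bigr)V-\bigl(1+\ln(4k+1)\bigr)\tau-7.5\sqrt{\tau\,\bE[v_{kw}]}-\gamma V\delta\enspace.
\]
Let $\alpha=1-e^{-\gamma}$. By concavity, $\gamma\le1.6\alpha$, and the first term is at least $(kw/N-1/k)\alpha V$. If $\bE[v_{kw}]\ge\alpha V$, we are done. Otherwise, substituting $\tau\le1.6\alpha V/k$ gives
\[
\frac{\bE[v_{kw}]}{\alpha V}\ge\frac{kw}N-\frac{2.6+1.6\ln(4k+1)}k-\frac{7.5\sqrt{1.6}}{\sqrt k}-1.6\delta\enspace.
\]
The theorem follows because $7.5\sqrt{1.6}<9.5$, and $2.6+1.6\ln(4k+1)\le1.5\sqrt k$ for $k\ge121$. \qed

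\subsection{Proof of Proposition~\ref{prop:block}}
Fix a block, let $S$ be the solution before it, and let $\Delta=V-\bE[f(S)]\ge0$. Let $g_t$ be the largest gain $f(u\mid S)$ among the first $t$ elements of the block, with $g_0=0$. At the $t$-th position $n$ of the block, apply Lemma~\ref{lem:stable} with $y=(f(x\mid S)-g_{t-1})^+$, $z=\gamma(V-f(S))-kg_{t-1}$ and $Z=\gamma V$. The stored sequence determines $S$ and $g_{t-1}$, the function $y$ vanishes on it, and \eqref{eq:basic} bounds the sum of $y$. We get
\[
\bE[g_t-g_{t-1}]\ge\frac kN\Bigl(\frac{\gamma\Delta}k-\bE[g_{t-1}]\Bigr)-\frac{\gamma V\delta_n}N\enspace.
\]
Hence $\bE[g_w]\ge c\gamma\Delta/k-\frac{\gamma V}N\sum_n\delta_n$, where $c=1-e^{-kw/N}$ and $n$ ranges over the block. Iterating over the blocks and using \eqref{eq:delta}, the expected value of the output is at least
\[
(1-e^{-c\gamma})V-\gamma V\delta\ge(c-1.6\delta)(1-e^{-\gamma})V\enspace.
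\]
Finally, $c\ge(1-1/e)kw/N\ge kw/N-1/e$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}
For $m\in\mathbb Z_{\ge0}^k$, let $\phi(m)$ be the expectation of $\Phi$ on a set with $m_i$ points of each label $i$, all with independent uniform times. Let $\mathbf e_i$ be the $i$-th unit vector. We claim that, for $i\ne j$ with $m_i,m_j\ge1$,
\begin{equation}\label{eq:concave}
\phi(m+\mathbf e_i-\mathbf e_j)+\phi(m-\mathbf e_i+\mathbf e_j)\le2\phi(m)\enspace.
\end{equation}
Condition on a set $P_0$ of points with multiplicities $m-\mathbf e_i-\mathbf e_j$. Let $F_i$ be the distribution function of the value of $\Phi$ after one random point of label $i$ is added to $P_0$, and define $F_j$ likewise. If two points of the same label are added, then by the hypothesis the value is exactly the larger of their separate values. If two points of different labels are added, it is at least the larger of them. The conditional form of \eqref{eq:concave} therefore follows from
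\[
\int_0^\infty(1-F_i^2)+\int_0^\infty(1-F_j^2)\le2\int_0^\infty(1-F_iF_j)\enspace.
\]

Let $\bar\phi$ be the average of $\phi$ over all permutations of the coordinates. It also satisfies \eqref{eq:concave}. If the coordinates of $m\ne(1,\dots,1)$ sum to $k$, then $m_i\ge2$ and $m_j=0$ for some $i$ and $j$. The function $t\mapsto\bar\phi(m-t\mathbf e_i+t\mathbf e_j)$ is concave on $\{0,\dots,m_i\}$ and takes equal values at the two ends. Thus $\bar\phi(m-\mathbf e_i+\mathbf e_j)\ge\bar\phi(m)$. This move removes a zero coordinate, so repeating it gives $\bar\phi(m)\le\phi(1,\dots,1)$.

The multiplicity vector $m$ of $P^{\mathrm{iid}}$ has a distribution that is invariant under permutations. Hence $\bE[\Phi(P^{\mathrm{iid}})]=\bE[\bar\phi(m)]\le\phi(1,\dots,1)=\bE[\Phi(P^{\mathrm{one}})]$. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}
The tree has at most $B+\dots+B^k$ nodes besides the root, which gives the bound on the memory.

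For $|S|<k$, let $T(S)$ consist of the $B$ elements $u\in\cN\setminus S$ with the largest $f(S+u)$, or of all of $\cN\setminus S$ if there are fewer. Ties are broken as in the algorithm. Call a sequence $x_1,\dots,x_\ell$ with $0\le\ell\le k$ \emph{leading} if $x_i\in T(\{x_1,\dots,x_{i-1}\})$ for all $i$. A child $S+u$ with $u\in T(S)$ is never the worst of $B+1$ children. By induction, a leading sequence whose elements arrive in this order forms a path in the final tree.

Generate the stream by giving the elements independent uniform times in $[0,1]$. Fix the times of the elements outside $OPT$, and use the elements of $OPT$ as labels. For a set $P$ of points, let $\Phi(P)$ be the largest value of a leading sequence that can be assigned strictly increasing times. Here an element outside $OPT$ must take its fixed time, and $o\in OPT$ may take any time $t$ with $(o,t)\in P$. Leading sequences have distinct elements, so Lemma~\ref{lem:compare} applies. The output has value at least $\Phi(P^{\mathrm{one}})$. It therefore suffices to bound $\bE[\Phi(P^{\mathrm{iid}})]$ from below, where the expectation now also covers the times outside $OPT$.

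Let $t_1<\dots<t_k$ be the times of $P^{\mathrm{iid}}$, and let $t_{k+1}=1$. The corresponding labels $o_1,\dots,o_k$ are uniform, and they are independent of each other and of all times. Divide $[0,1]$ into $L=\lceil4k^2/\eps\rceil$ equal cells. Let $\mathcal E$ be the event that
\begin{enumerate}
\item[(i)] $t_{i+1}-t_i>2/L$ for all $1\le i\le k$, and
\item[(ii)] whenever $S$ is the set of a leading sequence of length less than $k$ and $|T(S)|=B$, every cell contains the time of an element of $T(S)\setminus OPT$.
\end{enumerate}
Each gap in (i) is at most $2/L$ with probability at most $2k/L$, so (i) fails with probability at most $\eps/2$. There are at most $B^k$ sequences in (ii), so (ii) fails with probability at most $B^kLe^{-(B-k)/L}$. This is at most $\eps/2$ for a suitable $B=O(kL\log(kL))$. Thus $\Pr[\mathcal E]\ge1-\eps$, and $\mathcal E$ depends only on the times.

Fix times for which $\mathcal E$ holds. We build a leading sequence in $k$ steps, writing $S_i$ for its set after step $i$ and $S_0=\varnothing$. If $o_i\in S_{i-1}$, do nothing. If $o_i\in T(S_{i-1})$, append $o_i$ at time $t_i$. Otherwise $|T(S_{i-1})|=B$, and we append the earliest element of $T(S_{i-1})\setminus OPT$ whose time lies in $(t_i,t_{i+1})$. Such an element exists because this interval contains a cell.

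In all three cases $f(S_i)\ge f(S_{i-1}+o_i)$. Moreover, $o_i$ is independent of $S_{i-1}$. By \eqref{eq:basic} with $p=0$,
\[
V-\bE[f(S_i)]\le(1-\gamma/k)\bigl(V-\bE[f(S_{i-1})]\bigr)\enspace.
\]
Hence $\bE[\Phi(P^{\mathrm{iid}})\mid\mathcal E]\ge\rho_kV$, and the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
If $k<(24/\eps)^2$, both parts follow from Theorem~\ref{thm:tree}, since \textsc{Tree} is deterministic and does not use $N$. Assume that $k\ge(24/\eps)^2$, and let $\lambda=\eps/10$. From $(1-\gamma/k)^k\ge e^{-\gamma k/(k-1)}$ and concavity we get $1-e^{-\gamma}\ge(1-1/k)\rho_k$. Since $11/\sqrt k+1/k\le\eps/2$, it is enough to obtain the ratio
\begin{equation}\label{eq:goal}
\bigl(1-11/\sqrt k-5\lambda\bigr)(1-e^{-\gamma})\enspace.
\end{equation}
Let $w_0=\lceil2\lambda^{-1}\ln(e/\lambda)\rceil$. The function $x^{-1}\ln(ex)$ decreases for $x\ge1$ and is at most $\lambda$ at $w_0$. Hence $\delta\le\lambda$ whenever $N\ge kw_0$.

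\medskip\noindent\emph{Part (a).} If $N\ge kw_0$, run \textsc{Pace} with $w=\lfloor N/k\rfloor$. Then $kw/N\ge1-\delta$, and Theorem~\ref{thm:pace} gives \eqref{eq:goal}.

Otherwise, add $kw_0-N$ dummy elements that do not affect $f$, and run \textsc{Pace} with $w=w_0$. This preserves $V$ and weak submodularity. At each position, read a real element with probability equal to the fraction of real elements among those remaining, and use a dummy otherwise. The padded stream is then uniformly ordered, up to the names of the dummies. The dummies require no queries and are dropped from the output.

\medskip\noindent\emph{Part (b).} Define $w_{j+1}=\lfloor(1+2\lambda)w_j\rfloor$. Since $w_j\ge1/\lambda$, we have $w_{j+1}\ge(1+\lambda)w_j$. Copy $j$ of \textsc{Pace} skips the first $\lfloor\lambda kw_j\rfloor$ elements and then runs with block length $w_j$. It finishes at position $N_j=\lfloor\lambda kw_j\rfloor+kw_j$. We store the first $N_0$ elements of the stream, the solutions of the active copies, and the output of the copy that finished last.

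A copy that is active at position $n$ satisfies $n/2\le kw_j<n/\lambda$. There are $O(\lambda^{-1}\log(1/\lambda))$ such copies, so the total memory is $O(k\eps^{-1}\log(2/\eps))$.

If $N<N_0$, the whole input is stored. We then run the greedy algorithm, which has ratio $\rho_k$ by \eqref{eq:basic}. Otherwise we return the output of the last finished copy $j$. In this case
\[
kw_0\le kw_j\le N<N_{j+1}\le(1+\lambda)(1+2\lambda)kw_j\enspace,
\]
so $\delta\le\lambda$ and $kw_j/N\ge1-3\lambda\ge1/2$. Moving the skipped prefix to the end of the stream leaves the order uniform. Theorem~\ref{thm:pace} therefore applies to copy $j$ and gives \eqref{eq:goal}. \qed

\end{document}
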